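# Exponentially Many Steps of In-context Gradient Descent with Mamba-2 Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The state space duality (SSD) layer of Mamba-2 is a causally masked linear attention layer without a value matrix. One such layer performs one step of gradient descent (GD) in context. It also overwrites the features of the examples, and this has been thought to prevent further steps unless attention layers restore them. We ask what a stack computes when nothing restores them. On i.i.d. prompts, $\ell$ copies of the one-step layer, with the step size tripled at each layer, simulate $(3^\ell-1)/2$ steps of full-batch GD. For context length $n$ and effective dimension $d_*$, the mean squared discrepancy is $\tilde O(d_*/n)$, and the number of steps can be as large as $n/d_*$ up to logarithms. We also determine the exact long-context minimax risk, averaged over positions. It is $4^{-\ell}$ without gates and $9^{-\ell}$ with one constant gate, and no hybrid with linear self-attention improves on the latter.

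## 1 Introduction

In-context learning (ICL) is the ability of a sequence model to learn a task from examples in its prompt. For linear regression (Garg et al., 2022), the standard account is that each layer of linear self-attention (LSA) takes one gradient step (Von Oswald et al., 2023; Ahn et al., 2023). That construction uses the value matrix to update the labels while leaving the features intact. The SSD layer of Mamba-2 (Dao & Gu, 2024) has no such matrix, so any combination of labels that it forms is also applied to the features.

Our starting point is *In-context Stochastic Gradient Descent with Hybrid Mamba-2 and Linear Self-Attention* (Anonymous, n.d.). Its Theorem 4.1 obtains one GD step from one SSD layer. Its Remark 4.1 argues that the altered features obstruct multi-step GD, and the rest of that paper inserts LSA layers to cancel the alteration. This leaves a basic question unasked: *which algorithm results if we stack the one-step layer and cancel nothing?*

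In section 4, we show that the answer is GD again, with exponentially many steps. With step sizes $1,3,9,27,\dots$, successive layers reach iterates $1,4,13,40,\dots$. The causal mask alters each example by a different amount. The next layer integrates over these amounts, and the integral of a square is a cube. The main work is to show that this identity survives sampling noise when the number of steps is nearly the context length.

In section 5, we optimize over all weights and measure what the gates contribute.

Our contributions are the following.

- Ungated Mamba-2 of depth $\ell$ simulates $(3^\ell-1)/2$ GD steps. It uses one head, width $d+1$, and no value matrix or MLP. The guarantee allows label noise and has no dependence on the condition number or the ambient dimension.
- With $O(\log n)$ layers, the same stack attains the optimal rates of kernel regression up to logarithms.
- The minimax risk is $4^{-\ell}$ without gates. A constant gate lowers it to $9^{-\ell}$, which is optimal among all SSD/LSA hybrids of that depth.

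## 2 RELATED WORK

**Transformer and ICL.** The idea that updating the features preconditions the problem is due to Von Oswald et al. (2023), who called the method GD++. Vladymyrov et al. (2024) and Lutz et al. (2025) prove that it converges at second order. Fu et al. (2024) and Giannou et al. (2024) implement Newton–Schulz iteration, which doubles the length of a Neumann series at each iteration. These constructions use value matrices, and the analyses of GD++ use bidirectional attention. For causal LSA with frozen features, Ding et al. (2024) show that the mask is harmful: the layers converge to an online GD solution. In our setting the mask is what makes batch GD possible.

The target iteration $U\mapsto U^3$ is the classical third-order hyperpower method. Chebyshev scaling of such iterations is also classical (Pan & Schreiber, 1991), as is the degree argument behind the lower bound in theorem 5.2. We claim no novelty for these three ingredients.

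**SSM and ICL.** Park et al. (2024) compare Mamba, Transformers and hybrids empirically. Sushma et al. (2024) construct GD in a state space model augmented with local attention. Jiang et al. (2025) show that one trained Mamba layer emulates a form of online GD. Li et al. (2025) obtain $\ell$ steps of weighted preconditioned GD from $\ell$ layers of gated linear attention with value matrices. Chang et al. (2026) use a Volterra limit in the token position to study Mamba-3 discretizations, and we use a limit of the same kind. To our knowledge, no earlier published work obtains exponentially many GD steps from a causal stack without value matrices.

## 3 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Layers are indexed by $l=0,\dots,\ell-1$. We set
$$k_l=\frac{3^l-1}{2},\qquad \Pi=\operatorname{diag}(I_d,0).$$

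### 3.1 IN-CONTEXT LEARNING

The input $Z\in\mathbb R^{(d+1)\times(n+1)}$ has columns $z_t=(x_t,y_t)$ for $t\le n$ and $z_{n+1}=(x_{n+1},0)$. As in Von Oswald et al. (2023), the prediction $\hat y$ is minus the $(d+1,n+1)$ entry of the output. The pairs $(x_t,y_t)$ are i.i.d., with
$$|x|\le1,\qquad y=\langle w,x\rangle+\xi,\qquad |\xi|\le\sigma,\qquad \mathbb E[\xi x]=0. \tag{1}$$
The matrix $\Sigma=\mathbb E[xx^\top]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and is unknown to the model. Full-batch GD on the prompt is
$$w_0=0,\qquad w_{j+1}=w_j-\frac1n\sum_{t\le n}(\langle w_j,x_t\rangle-y_t)x_t .$$
Its population version is $\bar w_j=w-(I-\Sigma)^jw$. Other feature radii and step sizes follow by rescaling.

### 3.2 LINEAR SELF ATTENTION

> **Definition 3.1.** *(Hybrid stack) A hybrid stack is a composition of layers*
> $$Z\mapsto Z+\frac1n\sum_hP_hZ\big(L_h\circ(Z^\top Q_hZ)\big),$$
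> *with arbitrary matrices $P_h,Q_h$ and arbitrary input-independent upper triangular masks $L_h$. The input may be padded with zero rows.*

Causal LSA is the case of one head with $L_{jt}=1$ for $j\le t$.

### 3.3 MAMBA-2

We use the layer in Definition 3.2 of Anonymous (n.d.), in which the gates are parameters.

> **Definition 3.2.** *(Mamba-2) Given gates $a_t$, let $L_{jt}=a_{j+1}\cdots a_t$ for $j\le t$ and $L_{jt}=0$ otherwise. The SSD layer is*
> $$\mathsf{SSD}(Z)=Z+\frac1nZ\big(L\circ(Z^\top SZ)\big).$$
> *It is ungated if every $a_t=1$.*

Since $L_{tt}=1$, every token attends to itself, including the query.

## 4 MULTI-LAYER MAMBA-2

The ungated layer with $S=-\Pi$ predicts $\langle w_1,x_{n+1}\rangle$ exactly. We now stack it with $S_l=-3^l\Pi$, so that
$$z_t^{l+1}=z_t^l-\frac{3^l}{n}\sum_{j\le t}z_j^l\,\langle x_j^l,x_t^l\rangle . \tag{2}$$

### 4.1 MULTI-LAYER MAMBA-2 PERFORMS MULTI-STEP GD

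Define the effective dimension
$$d_*=1+\sum_i\min\{1,3^\ell\lambda_i\}\le1+\min\{d,3^\ell\}.$$

**Theorem 4.1** (Mamba-2 performs exponentially many GD steps). *There is an absolute constant $C$ with the following property. Assume eq. (1), let $\ell\ge1$, $k=(3^\ell-1)/2$ and $\delta\in(0,1)$, and suppose that*
$$n\ge C\,\ell^5\,3^\ell d_*/\delta .$$
*Then, with probability at least $1-\delta$ over the context, the $\ell$-layer stack in eq. (2) satisfies*
$$\mathbb E_{x_{n+1}}\big(\hat y-\langle w_k,x_{n+1}\rangle\big)^2\le C\,(|w|^2+\sigma^2)\,\frac{\ell^3d_*}{\delta n},$$
*and the same bound holds with $\bar w_k$ in place of $w_k$.*

*Proof sketch.* The full proof is in section A. Replace sums by their expectations. Suppose that the feature at position $\tau n$ enters layer $l$ as $(I-\tau\Sigma)^{k_l}x$. Since $2k_l+1=3^l$, the layer multiplies it by
$$I-3^l\int_0^\tau\Sigma(I-s\Sigma)^{2k_l}\,ds=(I-\tau\Sigma)^{3^l}. \tag{3}$$
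The exponent becomes $k_l+3^l=k_{l+1}$, so the query feature ends as $(I-\Sigma)^kx_{n+1}$. Labels undergo the same column operations as features. The prediction is therefore $\langle w,x_{n+1}-(I-\Sigma)^kx_{n+1}\rangle$, which is $\langle\bar w_k,x_{n+1}\rangle$.

Sample covariances of different prefixes do not commute, so eq. (3) is only approximate. A Lipschitz estimate loses a constant factor per layer, and hence a power of $k$ overall. We show instead that errors grow only polynomially in the depth (lemma A.1). Errors travel forward in position, while each deeper layer draws its state from an earlier part of the prompt. Long chains of interactions thus have little room to occur. A martingale estimate controls the fresh noise in each layer. $\square$

**Remark 4.1.** *The causal mask is essential. Suppose that every token attends to exactly the $n$ context tokens, with $S_l=-s_l\Pi$ and $\sigma=0$. The residual is then $\langle w,r_\ell(\hat\Sigma)x_{n+1}\rangle$, where $\hat\Sigma$ is the sample covariance, $r_0=1$ and $r_{l+1}=r_l(1-s_l\lambda r_l^2)$. If $r_\ell=(1-\lambda)^k$, every factor is a power of $1-\lambda$. The first nonconstant factor is linear. All later factors equal $1$ at $\lambda=1$, so they are constant. Hence $k\le1$ at every depth.*

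### 4.2 STATISTICAL RATES FOR MULTI-LAYER MAMBA-2

The error in theorem 4.1 has the order of the statistical error of GD itself, up to logarithms.

**Corollary 4.2.** *Fix $\alpha>1$, $r>0$, $\sigma$ and $\delta$, and put $\kappa=\alpha(2r+1)$. Suppose that $\lambda_i\le i^{-\alpha}$ and $w=\Sigma^rv$ with $|v|\le1$. For large $n$, the stack in eq. (2) with $\ell=\lceil\frac{\alpha}{\kappa+1}\log_3n\rceil$ satisfies*
$$\mathbb E_{x_{n+1}}(\hat y-\langle w,x_{n+1}\rangle)^2=O\big(n^{-\kappa/(\kappa+1)}\log^3n\big)$$
*with probability at least $1-\delta$, uniformly in $d$.*

*Proof.* We have $d_*=O(3^{\ell/\alpha})=O(n^{1/(\kappa+1)})$. Thus $3^\ell d_*=O(n^{(\alpha+1)/(\kappa+1)})$, and theorem 4.1 applies because $\kappa>\alpha$. The squared bias of $\bar w_k$ is at most $\max_{\lambda\in[0,1]}\lambda^{2r+1}(1-\lambda)^{2k}=O(k^{-2r-1})=O(n^{-\kappa/(\kappa+1)})$. $\square$

The exponent is the usual minimax exponent under these source and capacity conditions (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018).

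## 5 GATED MAMBA-2 MATCHES EVERY HYBRID

We now ask for the best weights. A *task* consists of a feature law on the unit ball and a vector $w$ with $0<|w|\le1$, with noiseless labels. Let $\hat y_t$ be the prediction at position $t$ when that token's label is set to zero. Define
$$R^{\rm avg}=\sup_{\text{tasks}}\frac1{n+1}\sum_{t=1}^{n+1}\frac{\mathbb E(\hat y_t-\langle w,x_t\rangle)^2}{|w|^2},\qquad
R^{\rm last}=\sup_{\text{tasks}}\frac{\mathbb E(\hat y_{n+1}-\langle w,x_{n+1}\rangle)^2}{|w|^2}.$$
In this section $\ell$ is fixed, $n\to\infty$, and all $o(1)$ terms are uniform in $d$. The weights may depend on $n$ and $d$.

### 5.1 THE UNGATED ARCHITECTURE

**Theorem 5.1** (Optimal ungated Mamba-2). *Over all ungated SSD stacks of depth $\ell$,*
$$\inf R^{\rm avg}=4^{-\ell}+o(1),\qquad \frac{4^{-\ell}}{1+\ell\log9}-o(1)\le\inf R^{\rm last}\le4^{-\ell}+o(1).$$
*The upper bounds are attained by $S_l=-\frac32\,4^l\,\Pi$.*

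*Proof sketch.* Along one direction, a layer multiplies the total energy of the features by $\int_0^1(1-\alpha u)^2du$, where $\alpha$ is the step size times the current energy. This is at least $1/4$, with equality at $\alpha=3/2$. The final energy is the averaged risk. Section A makes this uniform over all weights. $\square$

### 5.2 THE GATED ARCHITECTURE

**Theorem 5.2** (One constant gate suffices). *The SSD stack with all gates equal to $1-n^{-1/2}$ and $S_l=-\frac43\,9^l\sqrt n\,\Pi$ has both risks at most $9^{-\ell}+o(1)$. Every hybrid stack of depth $\ell$ has both risks at least $9^{-\ell}$, for every $n$.*

The proof is in section A.

**Discussion.** For these risks and long contexts, gates improve the base of the exponential from $4$ to $9$. Once gates are present, value matrices, extra heads and extra width give no further improvement. Any advantage of a hybrid in this model must come from another regime, such as short or adversarially ordered prompts, or from training.

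## 6 CONCLUSION

On i.i.d. prompts, the features overwritten by an SSD layer need no repair. They allow the next layer to triple the number of gradient steps, so logarithmic depth reaches the statistical accuracy of early-stopped GD.

These are expressivity results for the simplified layer of definition 3.2 with bounded data. We have run no experiments and do not claim that training finds these weights. The context length required by theorem 4.1 excludes the setting $n=40$, $d=10$, in which Anonymous (n.d.) observed no consistent gain from depth.

# A APPENDIX

For $\lambda\in[0,1]$ and integers $m\ge1$, we repeatedly use
$$m\lambda(1-\lambda)^{m-1}\le m\int_0^1\lambda(1-\tau\lambda)^{m-1}d\tau=1-(1-\lambda)^m\le\min\{1,m\lambda\}. \tag{4}$$
Define measures on $[0,1]$ by $d\mu_l^\lambda=3^l\lambda(1-\tau\lambda)^{k_l}d\tau$. Each has mass at most $3^l/(k_l+1)<2$.

**Lemma A.1** (Stability in depth). *Let $\lambda,\lambda'\in[0,1]$. Suppose that bounded measurable functions $v_p\ge0$ and constants $f_p\ge0$ satisfy*
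$$v_q(\tau)\le f_q+\sum_{p<q}\int_0^\tau v_p\,d(\mu_q^\lambda+\mu_q^{\lambda'})\qquad(0\le q\le l,\ 0\le\tau\le1).$$
*Then $\sup v_l\le\sum_{p\le l}(1+9(l-p))^2f_p$.*

*Proof.* Let $J_qv(\tau)=\int_0^\tau v\,d(\mu_q^\lambda+\mu_q^{\lambda'})$. The hypothesis gives $\sum_{p\le q}v_p\le f_q+(I+J_q)\sum_{p<q}v_p$. Iterating,
$$v_l\le\sum_{p\le l}f_p\,(I+J_l)\cdots(I+J_{p+1})1 .$$
Expand the product into iterated integrals, and split each measure into its two parts. Drop the order constraints between $\lambda$-variables and $\lambda'$-variables, and allow their index sets to overlap. The product is then at most $\Phi_\lambda\Phi_{\lambda'}$, where
$$\Phi_\lambda=\sum_{r\ge0}\ \sum_{p<l_1<\dots<l_r\le l}\ \int_{0\le\tau_1\le\dots\le\tau_r\le1}d\mu^\lambda_{l_1}(\tau_1)\cdots d\mu^\lambda_{l_r}(\tau_r).$$
Grouping terms by their largest index $q$ gives
$$\Phi_\lambda\le1+\sum_{q=p+1}^l\int_0^1\prod_{i<q}\big(1+\mu_i^\lambda[0,\tau]\big)\,d\mu_q^\lambda(\tau).$$
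The factor $i=q-1$ is at most $3$. Since $\mu_i^\lambda[0,\tau]\le3^i\lambda\tau$, the other factors have product at most $e^{k_{q-1}\lambda\tau}$. As $k_q-k_{q-1}=3^{q-1}$, each integral is at most
$$3\int_0^13^q\lambda\, e^{-3^{q-1}\lambda\tau}d\tau\le9 .$$
Thus $\Phi_\lambda\le1+9(l-p)$, and likewise for $\lambda'$. $\square$

**Proof of theorem 4.1.** Put
$$\nu=\sqrt{\ell d_*/(\delta n)},\qquad \varepsilon=\ell^23^{\ell/2}\nu .$$
The hypothesis lets us take $\varepsilon$ below any absolute constant. Note that $3^\ell/n\le3^\ell\nu^2\le\varepsilon^2$.

*Step 1: notation.* Rotate the features so that $\Sigma$ is diagonal. In this proof, let $z_t=(x_t,\xi_t/\sigma)$ for $t\le n$, with $0/0=0$, and let $z_{n+1}=(x_{n+1},0)$. Let $z_t^l$ be the iterates of eq. (2) on these tokens. Then $|z_t|^2\le2$, and
$$\Lambda:=\mathbb E[z_tz_t^\top]\Pi=\operatorname{diag}(\lambda_1,\dots,\lambda_d,0),\qquad \operatorname{tr}\Lambda\le1 .$$
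Write $\lambda_{d+1}=0$, and define
$$\beta_t^l=\frac{3^l}n|x_t^l|^2,\quad b_t^l=\sum_{p<l}\beta_t^p,\quad U_t^l=I-\frac{3^l}n\sum_{j<t}z_j^l(\Pi z_j^l)^\top,\quad M_t^l=U_t^{l-1}\cdots U_t^0 .$$
Thus $z_t^{l+1}=(U_t^l-\beta_t^lI)z_t^l$. The matrices $U_t^l$ and $M_t^l$ depend only on tokens before $t$. Their last column is $e_{d+1}$, so $\Pi M_t^l=\Pi M_t^l\Pi$.

The stack acts as $Z\mapsto ZT$. Here $T$ is upper triangular, depends only on the features, and has $T_{tt}=\prod_l(1-\beta_t^l)$. The original label entries equal $\langle(w,\sigma),z_t\rangle$, except that the query entry is smaller by $\langle w,x_{n+1}\rangle$. Hence
$$\hat y=T_{n+1,n+1}\langle w,x_{n+1}\rangle-\langle(w,\sigma),z_{n+1}^\ell\rangle. \tag{5}$$

For $\tau\in[0,1]$, let $U^l(\tau)$ and $M^l(\tau)$ be the values at $t=\lfloor n\tau\rfloor+1$. Set
$$\bar U^l=(I-\tau\Lambda)^{3^l},\quad \bar M^l=(I-\tau\Lambda)^{k_l},\quad W^l=U^l-\bar U^l,\quad D^l=M^l-\bar M^l .$$
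Then $D^0=0$ and
$$D^{l+1}=\bar U^lD^l+W^l\bar M^l+W^lD^l. \tag{6}$$
Define $E^l$ by $U^l(\tau)=I-3^l\int_0^\tau M^l\Lambda(M^l)^\top\Pi\,ds+E^l(\tau)$. Subtracting eq. (3), with $\Lambda$ in place of $\Sigma$, gives
$$W^l=E^l-3^l\int_0^\tau\big(D^l\Lambda\bar M^l+\bar M^l\Lambda(D^l)^\top+D^l\Lambda(D^l)^\top\big)\Pi\,ds. \tag{7}$$

For a matrix path $A$, put $N(A)=\big(\sum_{i,j}\sup_\tau A_{ij}(\tau)^2\big)^{1/2}$. This norm is submultiplicative and dominates $\sup_\tau\|A(\tau)\|_F$. Multiplication by $\bar U^l$, $\bar M^l$ or $\Pi$ does not increase it. We also use the seminorm
$$\|A\|_\Lambda^2=\max\Big\{\int_0^1\|A(\tau)\Lambda^{1/2}\|_F^2\,d\tau,\ \|A(1)\Lambda^{1/2}\|_F^2\Big\}.$$
For $l\le\ell$, eq. (4) with $m=3^l$ gives
$$\|A\bar M^l\|_\Lambda\le3^{-l/2}N(A),\qquad 3^l\|\bar M^l\|_\Lambda^2\le d_*. \tag{8}$$

*Step 2: the good event.* Let
$$Y_t^l=\frac{3^l}n(M_t^lz_t)(\Pi M_t^lz_t)^\top,\qquad \gamma_t^l=\operatorname{tr}Y_t^l=\frac{3^l}n|\Pi M_t^lz_t|^2 .$$
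Conditionally on earlier tokens, $Y_t^l$ has mean $\bar Y_t^l=\frac{3^l}nM_t^l\Lambda(M_t^l)^\top\Pi$. Let $\chi_t^l$ be the indicator of
$$\|M_t^l\|\le2\quad\text{and}\quad\frac{3^l}n\sum_{j\le t}\|M_j^l\Lambda^{1/2}\|_F^2\le4d_* .$$
It depends only on tokens before $t$. Consequently,
$$\mathbb E\sum_{t\le n}\chi_t^l\gamma_t^l\le4d_*,\qquad \chi_t^l\|Y_t^l\|_F^2\le\frac{8\cdot3^l}n\chi_t^l\gamma_t^l .$$
Apply Doob's $L^2$ inequality to each entry of the martingale $K^l(\tau)=\sum_{t\le n\tau}\chi_t^l(Y_t^l-\bar Y_t^l)$. This gives $\mathbb EN(K^l)^2\le128\cdot3^ld_*/n$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{l<\ell}\Big(3^{-l}N(K^l)^2+\frac1n\sum_{t\le n}\chi_t^l\gamma_t^l\Big)\le264\,\nu^2. \tag{9}$$

On this event we prove by induction that, for an absolute constant $C_0$,
$$N(W^p)\le C_0\,\nu\,3^{p/2}\qquad(p<\ell). \tag{10}$$
In steps 3 and 4, the constants $C$ and $C_1$ do not depend on $C_0$, and $\varepsilon$ is taken small in terms of $C_0$.

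*Step 3: consequences of the induction hypothesis.* Let $l\le\ell$, and assume eq. (10) for all $p<l$. Then
$$\sum_{p<l}N(W^p)\le2C_0\nu3^{l/2}\le\tfrac14 .$$
So every product of consecutive matrices $U^p$ with $p<l$ has norm at most $e^{1/4}<2$. By eq. (6), $1+N(D^{p+1})\le(1+N(W^p))(1+N(D^p))$. Also, $D^l=\sum_{p<l}U^{l-1}\cdots U^{p+1}W^p\bar M^p$. Together with eq. (8), these give
$$N(D^l)\le4C_0\nu3^{l/2},\qquad \|D^l\|_\Lambda\le2C_0\ell\nu,\qquad 3^l\|M^l\|_\Lambda^2\le2d_*+8C_0^2\varepsilon^2\le4d_*. \tag{11}$$
The same bounds hold at smaller indices. In particular, $\chi_t^p=1$ for all $p\le l$ and $t\le n$.

Next we bound the attention of a token to itself. For $t\le n+1$, induction on $p\le l$ gives
$$b_t^p\le2\cdot3^p/n\le2\varepsilon^2,\qquad |z_t^p|\le\sqrt2\,e^{1/4+b_t^p}\le2 .$$
The identity $z_t^p-M_t^pz_t=-\sum_{q<p}\beta_t^q\,U_t^{p-1}\cdots U_t^{q+1}z_t^q$ then gives
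$$|z_t^p-M_t^pz_t|\le4b_t^p. \tag{12}$$
Hence $\beta_t^p\le2\gamma_t^p+32\cdot3^p(b_t^l)^2/n$. Summing over $p<l$ gives $b_t^l\le2\sum_{p<l}\gamma_t^p+16\varepsilon^2(b_t^l)^2$, and therefore
$$b_t^l\le3\sum_{p<l}\gamma_t^p. \tag{13}$$

*Step 4: closing the induction.* Let $l<\ell$. By definition,
$$E^l(\tau)=-K^l(\tau)+\sum_{t\le n\tau}\Big(Y_t^l-\frac{3^l}nz_t^l(\Pi z_t^l)^\top\Big)+3^l\Big(\tau-\frac{\lfloor n\tau\rfloor}n\Big)M^l\Lambda(M^l)^\top\Pi .$$
We bound the three terms in the norm $N$.

- The first is at most $C\nu3^{l/2}$, by eq. (9).
- The second is at most $C\frac{3^l}n\sum_{t\le n}b_t^l\le C3^l\nu^2$, by eqs. (12), (13) and (9).
- The third is at most $\frac{3^l}n(1+N(D^l))^2\le C3^l\nu^2$.

Thus $N(E^l)\le C\nu3^{l/2}$.

Unrolling eq. (6) gives
$$D^l=\sum_{p<l}\bar U^{l-1}\cdots\bar U^{p+1}W^p\bar M^p+G^l,\qquad N(G^l)\le\sum_{p<l}N(W^p)N(D^p)\le2C_0^2\nu^23^l .$$
The barred matrices are diagonal contractions, so $|D_{ij}^l|\le\sum_{p<l}|W_{ij}^p|+|G_{ij}^l|$. Inserting this in eq. (7),
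$$|W_{ij}^l(\tau)|\le B_{ij}^l+\sum_{p<l}\int_0^\tau\Big(|W_{ij}^p|\,d\mu_l^{\lambda_j}+|W_{ji}^p|\,d\mu_l^{\lambda_i}\Big),$$
where
$$B_{ij}^l=\sup|E_{ij}^l|+2\sup|G_{ij}^l|+2\sup|G_{ji}^l|+3^l\int_0^1\big|(D^l\Lambda(D^l)^\top)_{ij}\big|\,ds .$$
By eq. (11), once $C_0^2\varepsilon\le1$,
$$\|B^l\|_F\le C\nu3^{l/2}+12C_0^2\ell^2\nu^23^l\le C_1\nu3^{l/2}.$$
These estimates also hold at every smaller index. For each pair $(i,j)$, apply lemma A.1 with $v_p=\max\{|W_{ij}^p|,|W_{ji}^p|\}$ and $f_p=B_{ij}^p+B_{ji}^p$. Taking Frobenius norms,
$$N(W^l)\le2C_1\nu\sum_{p\le l}(1+9(l-p))^2\,3^{p/2}.$$
This proves eq. (10) with $C_0=2C_1\sum_{m\ge0}(1+9m)^23^{-m/2}$.

*Step 5: the query.* Step 3 now applies with $l=\ell$. We have $\langle(w,\sigma),\bar M^\ell(1)z_{n+1}\rangle=\langle w-\bar w_k,x_{n+1}\rangle$ and $|1-T_{n+1,n+1}|\le b_{n+1}^\ell$. So eqs. (5) and (12) give
$$|\hat y-\langle\bar w_k,x_{n+1}\rangle|\le\sqrt{|w|^2+\sigma^2}\,\big(|D^\ell(1)z_{n+1}|+5b_{n+1}^\ell\big).$$
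The query is independent of the context, and $\mathbb E[z_{n+1}z_{n+1}^\top]=\Lambda$. By eqs. (11) and (13),
$$\mathbb E_{x_{n+1}}|D^\ell(1)z_{n+1}|^2\le C\ell^2\nu^2,\qquad \mathbb E_{x_{n+1}}(b_{n+1}^\ell)^2\le\mathbb E_{x_{n+1}}b_{n+1}^\ell\le\frac{12\ell d_*}n .$$
Since $\ell^2\nu^2=\ell^3d_*/(\delta n)$, this proves the claim for $\bar w_k$.

*Step 6: GD on the prompt.* Let $V=I-\Lambda$, $\hat V=U^0(1)$ and $\Delta=\hat V-V$. As row vectors,
$$(w-w_m,\sigma)=(w,\sigma)\hat V^m,\qquad (w-\bar w_m,\sigma)=(w,\sigma)V^m .$$
Moreover, $\hat V^m-V^m=\sum_{j<m}\hat V^{m-1-j}\Delta V^j$. For a fixed diagonal matrix $A$, independence gives $\mathbb E\|\Delta A\|_F^2\le\frac2n\operatorname{tr}(\Lambda A^2)$. For $j<k$, eq. (4) therefore yields
$$\mathbb E\|\Delta V^j\|_F^2\le\frac{2d_*}{n(j+1)},\qquad \mathbb E\|\Delta V^j\Lambda^{1/2}\|_F^2\le\frac{2d_*}{n(j+1)^2}.$$
By the inequalities of Minkowski and Markov, with probability at least $1-\delta/2$,
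$$\sum_{j<k}\|\Delta V^j\|_F\le C\nu3^{\ell/2}\le\tfrac12,\qquad \sum_{j<k}\|\Delta V^j\Lambda^{1/2}\|_F\le C\ell\nu .$$
The first bound gives $\|\hat V^m\|\le2$ for $m\le k$, by induction on $m$. The second then gives
$$|\Sigma^{1/2}(w_k-\bar w_k)|\le C\ell\nu\sqrt{|w|^2+\sigma^2}.$$
Combining this with step 5 proves the theorem. $\square$

The upper bounds of section 5 need only a fixed-depth estimate.

**Lemma A.2** (Long-context limit). *Let $S_l=-s_l\Pi$ and $c_{jt}^l=s_lL_{jt}^l/n$. Suppose that $0\le c_{jt}^l\le\rho\le1$ and $\sum_jc_{jt}^l\le A$. Define*
$$g_t^0=1,\qquad g_t^{l+1}(\lambda)=g_t^l(\lambda)\Big(1-\lambda\sum_{j\le t}c_{jt}^l\,g_j^l(\lambda)^2\Big).$$
*Then, for every task and every $t$,*
$$\mathbb E(\hat y_t-\langle w,x_t\rangle)^2=w^\top\Sigma\,g_t^\ell(\Sigma)^2w+O_{A,\ell}(\sqrt\rho)\,|w|^2 .$$

*Proof.* By induction, $|x_t^l|$ and $\sup_{[0,1]}|g_t^l|$ are $O_{A,\ell}(1)$. Put $\bar x_t^l=g_t^l(\Sigma)x_t$. These vectors are independent across $t$.

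Suppose that $\mathbb E|x_t^l-\bar x_t^l|^2=O(\rho)$ for all $t$, as holds for $l=0$. By Minkowski's inequality, $\sum_jc_{jt}^lx_j^l(x_j^l)^\top$ is within $O(\sqrt\rho)$ of $\sum_jc_{jt}^l\bar x_j^l(\bar x_j^l)^\top$ in root mean square Frobenius norm. The latter sum has mean $\Sigma\sum_jc_{jt}^lg_j^l(\Sigma)^2$ and variance $O(\sum_j(c_{jt}^l)^2)=O(\rho)$. The estimate therefore passes to $l+1$.

As in eq. (5), $\hat y_t=T_{tt}\langle w,x_t\rangle-\langle w,x_t^\ell\rangle$, and $T_{tt}=1+O(\rho)$. The claim follows. $\square$

The lower bounds use the Markov brothers' inequality: a polynomial of degree at most $m$ that maps $[0,1]$ into $[0,R]$ has derivative at most $m^2R$ in absolute value on $[0,1]$.

**Proof of theorem 5.1.** *Upper bounds.* Apply lemma A.2 with $s_l=\frac324^l$. Riemann sums give $g_t^l(\lambda)=r_l(\lambda t/n)+O_\ell(1/n)$, where
$$r_0=1,\qquad r_{l+1}=r_l(1-s_lF_l),\qquad F_l(h)=\int_0^hr_l(u)^2du .$$
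Integrating $F_{l+1}'=(1-s_lF_l)^2F_l'$ gives
$$4^{l+1}F_{l+1}=\phi(4^lF_l),\qquad \phi(u)=4u-6u^2+3u^3 .$$
Since $\phi'=(2-3u)^2$, $\phi(0)=0$ and $\phi(1)=1$, the map $\phi$ preserves $[0,1]$. Hence, for $\lambda\in[0,1]$,
$$\int_0^1\lambda\,r_\ell(\lambda\tau)^2d\tau=F_\ell(\lambda)\le4^{-\ell},$$
which bounds $R^{\rm avg}$. Also $\phi(u)-u\phi'(u)=6u^2(1-u)\ge0$ on $[0,1]$. The chain rule then gives $\lambda r_\ell(\lambda)^2=\lambda F_\ell'(\lambda)\le F_\ell(\lambda)$, which bounds $R^{\rm last}$.

*Lower bound on $R^{\rm avg}$.* Let the $S_l$ be arbitrary, and put $s_l=-(S_l)_{11}$. Take $x\equiv e_1$ and $w=\omega e_1$, and let $\omega\to0$ with $n$ fixed. The stack still acts as $Z\mapsto ZT$, with $T$ upper triangular and polynomial in $Z$. At $\omega=0$ the tokens are $g_t^l\,(e_1,0)$, where
$$g_t^0=1,\qquad g_t^{l+1}=g_t^l(1-s_lH_t^l),\qquad H_t^l=\frac1n\sum_{j\le t}(g_j^l)^2 .$$
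At this point $g_t^\ell=\sum_{j\le t}T_{jt}$ and $T_{tt}=\prod_l(1-s_l(g_t^l)^2/n)$. Since $\hat y_t=-\omega\sum_{j<t}T_{jt}$, the normalized error $1-\hat y_t/\omega$ tends to
$$\mathrm{err}_t=g_t^\ell+1-T_{tt}.$$

Put $H_l=H_{n+1}^l$, $\alpha_l=s_lH_l$ and $\theta_l=\max_t(g_t^l)^2/(nH_l)$. The ratio $H_{l+1}/H_l$ is a Riemann sum, with nodes $H_t^l/H_l$ and mesh $\theta_l$, for
$$q(\alpha_l)=\int_0^1(1-\alpha_lu)^2du=\tfrac14+\tfrac13\big(\alpha_l-\tfrac32\big)^2 .$$
Its error is at most $2(1+|\alpha_l|)^2\theta_l$. For all real $\alpha$ we have $(1+|\alpha|)^2\le Cq(\alpha)$. So whenever $\theta_l$ is below an absolute constant,
$$H_{l+1}=H_l\,q(\alpha_l)(1+O(\theta_l))>0,\qquad \theta_{l+1}\le C\theta_l .$$
Initially $\theta_0=1/(n+1)$ and $H_0=1+1/n$. Uniformly over all weights, it follows that $\theta:=\max_l\theta_l=O_\ell(1/n)$ and
$$H_\ell=(1+O_\ell(1/n))\prod_lq(\alpha_l)\ge(1-O_\ell(1/n))\,4^{-\ell}.$$
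Furthermore, $|1-T_{tt}|\le\theta\prod_l(1+|\alpha_l|)=O_\ell(1/n)\sqrt{H_\ell}$. The triangle inequality now gives
$$R^{\rm avg}\ge\frac1{n+1}\sum_{t=1}^{n+1}\mathrm{err}_t^2\ge(1-O_\ell(1/n))\,4^{-\ell}. \tag{14}$$

*Lower bound on $R^{\rm last}$.* Let $x=e_1$ with probability $\lambda$, and $x=0$ otherwise. In an ungated stack, zero tokens stay zero and do not affect other tokens. Letting $\omega\to0$ again gives
$$R^{\rm last}\ge\lambda\psi(\lambda),\qquad \psi(\lambda)=\mathbb E\,\mathrm{err}_{1+X}^2,\qquad X\sim\operatorname{Bin}(n,\lambda).$$
By induction, $g_t^l$ is a polynomial in $t$ of degree at most $k_l$. The polynomial $T_{tt}$ has degree at most $\sum_{l<\ell}2k_l\le k_\ell$. The $m$th binomial moment has degree at most $m$ in $\lambda$, so $\lambda\psi(\lambda)$ has degree at most $3^\ell$. The Markov brothers' inequality yields $\psi(\lambda)\le R^{\rm last}\min\{9^\ell,1/\lambda\}$. Each binomial probability integrates over $\lambda\in[0,1]$ to $1/(n+1)$. Therefore
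$$\frac1{n+1}\sum_t\mathrm{err}_t^2=\int_0^1\psi(\lambda)\,d\lambda\le(1+\ell\log9)\,R^{\rm last},$$
and eq. (14) completes the proof. $\square$

**Proof of theorem 5.2.** *Upper bound.* With $a=1-n^{-1/2}$, we have $c_{jt}^l=\frac439^l(1-a)a^{t-j}$ for $j\le t$. Lemma A.2 applies with $\rho=O_\ell(n^{-1/2})$. The weights at lags above $n^{3/4}$ have total mass $o(1)$. By induction on $l$, uniformly for $t\ge l\,n^{3/4}$ and $\lambda\in[0,1]$,
$$g_t^l(\lambda)=r_l(\lambda)+o(1),\qquad r_0=1,\qquad r_{l+1}=r_l\big(1-\tfrac43\,9^l\lambda r_l^2\big).$$
The quantities $p_l=3^l\sqrt\lambda\,r_l$ satisfy $p_{l+1}=3p_l-4p_l^3$. Hence $p_\ell=\sin(3^\ell\arcsin\sqrt\lambda)$, and $\lambda r_\ell^2\le9^{-\ell}$. The first $\ell n^{3/4}$ positions have bounded risk and contribute $o(1)$ to the average.

*Lower bound.* In a hybrid stack, $\hat y_t$ is an odd polynomial in $Z$ of degree at most $3^\ell$. Its linear part involves only token $t$. Take $x\equiv ue_1$ with $u\in[0,1]$, and let $\hat y_t^\pm$ be the predictions for $w=\pm e_1$. Then
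$$p_t(u)=u-\tfrac12(\hat y_t^+-\hat y_t^-)=u+O(u^3)$$
is odd and has degree at most $3^\ell$. The mean of the two squared errors is at least $p_t(u)^2$.

Let $R$ be either risk. Accordingly, let $\pi(\lambda)$ be $p_{n+1}(\sqrt\lambda)^2$ or the average of $p_t(\sqrt\lambda)^2$ over $t$. This is a polynomial of degree at most $3^\ell$. It maps $[0,1]$ into $[0,R]$ and has $\pi'(0)=1$. The Markov brothers' inequality gives $1\le9^\ell R$. $\square$
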